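# When Identical Agents Buy Diverse Signals: Costly Information and Learning about a Changing State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents on an undirected network track a Gaussian AR(1) state. Each sees her neighbors' previous-period actions and buys a private signal, and all face the same convex cost of precision. Dasaratha, Golub, and Hak (2018) show that diverse precisions make good aggregation possible, but that on a complete network everyone buys the same precision and aggregation fails. We determine how far this failure extends. Among analytic costs under which agents always buy some information, it extends to every undirected network exactly when the cost is linear-fractional, $c(\tau)=c(0)+A\tau/(1-B\tau)$. For every other such cost, we construct networks of $n$ agents whose average excess loss is of order $n^{-1/2}$ in every equilibrium. On a second family of networks, some equilibrium gives every agent a vanishing excess loss, of order $n^{-1/5}$ for strictly convex power costs. Both rates are optimal, and they cannot be attained together.

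## 1 Introduction

Suppose that forecasters follow a moving economic variable by reading one another's reports and doing research of their own. Each report blends new research with inherited opinion, and a reader would like to separate the two. Dasaratha, Golub, and Hak (2018), henceforth DGH, show that she can do so when her sources have private signals of different precisions, since such sources blend the ingredients in different proportions. In their large random networks, this diversity supports an equilibrium in which everyone estimates the previous period's state with error variance $O(1/n)$.

Precision is often a choice, however. In their Section 7.2, DGH let agents buy it at a common convex cost. On a complete network all agents have the same social information, so they buy the same precision and aggregation fails. This suggests that the unfavorable case of their theory is the one that incentives select.

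Can a different network reverse this conclusion? An agent with worse social information does more research, so unequal positions do produce unequal precisions. But her precision differs only because her inherited opinion has a different error, and the reader must filter out that error too.

We answer the question for undirected networks, one period of memory, and analytic convex costs under which agents always buy some information. An agent's *excess loss* is measured against what she could achieve if she were told the previous period's state. There are three findings.

1. **One family of costs rules out aggregation on every network.** If the cost is linear-fractional, every agent's excess loss is bounded below by a constant in every equilibrium. The family includes costs that are linear in precision.

2. **Every other cost permits aggregation.** There are networks on which every equilibrium has average excess loss $O(n^{-1/2})$, and no network has a better rate.

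3. **Aggregation for everyone is possible, but slower.** For the same costs, an explicit sequence of networks has equilibria in which the largest excess loss is $O(n^{-1/(2\gamma+1)})$. The integer $\gamma\ge2$ is determined by the cost, and equals $2$ for $c(\tau)=\tau^p$ with $p>1$. This exponent is also optimal. Moreover, reaching the best average rate requires that some agent's excess loss stay bounded away from zero.

The reason for the dividing line is as follows. When links are mutual, the variance of a neighbor's social error is a linear functional of that error. Any combination of neighbors' actions that cancels their inherited errors therefore also cancels the part of their behavior that is linear in these variances. A reader can exploit only the *curvature* of her neighbors' response to social information, and linear-fractional costs are exactly those for which there is none.

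Most of the work lies in showing that curvature suffices. Since sources also observe their readers, successful learning feeds back on the sources and tends to erase the differences on which it depends. Our two constructions sustain those differences in equilibrium.

**Outline**

Section 2 presents the model and Section 3 derives best responses. Section 4 contains the results. Section 5 reviews earlier work, and Section 6 discusses limitations. The two constructions are analyzed in the appendices.

## 2 Model

### 2.1 Description

We use the model of DGH with one period of memory and endogenous precision.

**State.** The state follows $\theta_t=\rho\theta_{t-1}+\nu_t$, where $\rho\in(0,1]$ and the $\nu_t$ are independent standard normal variables.

**Network.** There are $n$ nodes, and node $i$ has a nonempty neighborhood $N_i$. All networks in this paper are undirected: $j\in N_i$ if and only if $i\in N_j$.

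**Choices.** A new agent occupies each node in each period. Agent $(i,t)$ sees the actions $a_{j,t-1}$ for $j\in N_i$. She chooses a precision $\tau$ and receives $s_{i,t}=\theta_t+\eta_{i,t}$, where $\eta_{i,t}\sim\mathcal N(0,1/\tau)$ is independent of all other shocks. She then takes an action $a_{i,t}$ and suffers the loss
$$(a_{i,t}-\theta_t)^2+c(\tau).$$
As in DGH, priors are diffuse. A posterior mean is thus the minimum-variance combination of $s_{i,t}$ and the forecasts $\rho a_{j,t-1}$ with weights summing to one.

The following assumption holds throughout.

**Assumption 1.** The cost $c$ is convex and continuously differentiable on $[0,\bar\tau)$, where $\bar\tau\le\infty$. On $(0,\bar\tau)$ it is real-analytic with $c'>0$. In addition, $c'(0)<1$, and $c'(\tau)\to\infty$ as $\tau\to\bar\tau$ if $\bar\tau$ is finite.

**Definition 1.** The cost is *linear-fractional* if $c(\tau)=c(0)+A\tau/(1-B\tau)$ for some $A>0$ and $B\ge0$.

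### 2.2 Interpretation

The condition $c'(0)<1$ says that even an agent who knows $\theta_{t-1}$ buys some information. Fresh information is therefore always abundant in a large population, and any failure to learn is a failure to extract it.

Linear-fractional costs describe a natural technology. An agent who spends $y$ on sampling obtains a signal with noise variance $B+A/y$, where $B$ is an idiosyncratic error that sampling cannot remove. The case $B=0$ has a constant marginal cost of precision.

## 3 Equilibrium

We write $\langle\cdot,\cdot\rangle$ for covariance and $\|\cdot\|$ for standard deviation. The letter $C$ denotes positive constants that depend only on $c$ and $\rho$.

### 3.1 Demand for precision

Let $x_{j,t}=a_{j,t}-\theta_t$. The *social signal* of agent $(i,t)$ is her best estimate of $\theta_{t-1}$ from her neighbors' actions. Its error $e_{i,t}$ is the point of least norm in the affine hull of $\{x_{j,t-1}:j\in N_i\}$. Let $\kappa_i=\|e_{i,t}\|^2$. Every $y$ in that hull satisfies
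$$\langle e_{i,t},y\rangle=\kappa_i,\qquad \|y-e_{i,t}\|^2=\|y\|^2-\kappa_i. \tag{1}$$

A social signal with error variance $\kappa$ forecasts $\theta_t$ with error variance $P=1+\rho^2\kappa$. The agent therefore minimizes the strictly convex function $(\tau+1/P)^{-1}+c(\tau)$. With $\psi=(c')^{-1/2}$, her first-order condition is
$$\psi(\tau)-\tau=1/P. \tag{2}$$
The left side has slope at most $-1$, exceeds $1$ near zero, and is negative near $\bar\tau$. So (2) has a unique solution $\tau(\kappa)$, which is analytic and increasing in $\kappa$.

Let $\tau_0=\tau(0)>0$. Let $\tau_1$ solve $\psi(\tau_1)=\tau_1$; this is the precision bought by an agent with no social information. Since $\psi$ is nonincreasing,
$$\|x_{i,t}\|^2=1/\psi(\tau(\kappa_i))\le\bar\kappa:=1/\tau_1. \tag{3}$$
Consequently $\kappa_i\le\bar\kappa$ whenever $i$'s neighbors optimize.

### 3.2 Best-response weights

Define
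$$g(\kappa)=1+\tau(\kappa)P,\qquad v(\kappa)=\tau(\kappa)P^2\ge\tau_0,$$
and abbreviate $g_j=g(\kappa_j)$ and $v_j=v(\kappa_j)$. Agent $j$ puts weight $1/g_j$ on her social forecast, so her rescaled error is
$$z_{j,t}:=g_jx_{j,t}=\rho e_{j,t}-\nu_t+\xi_{j,t}. \tag{4}$$
Here $\xi_{j,t}$ is a multiple of $\eta_{j,t}$ with variance $v_j$.

Call a combination $\sum_{j\in N_i}b_jz_{j,t}$ *feasible* for $i$ if $\sum_jb_jg_j=1$. Then $e_{i,t+1}$ is the feasible combination that minimizes the variance
$$\Big(\sum_jb_j\Big)^2+\rho^2\Big\|\sum_jb_je_{j,t}\Big\|^2+\sum_jv_jb_j^2. \tag{5}$$
The minimizing coefficients are unique.

These formulas map the covariance matrix $V$ of one period's action errors to that of the next. Following DGH, an *equilibrium* is a fixed point of this map, together with the associated weights and precisions. Their existence argument applies. The map is continuous and preserves the compact convex set on which $V_{ii}\le\bar\kappa$ and $V\succeq\tau_0\,g(\bar\kappa)^{-2}I$, so Brouwer's theorem gives a fixed point.

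### 3.3 Curvature

**Lemma 1.** *The function $g$ is analytic on $[0,\bar\kappa]$ and satisfies $g'\ge\rho^2\tau_0$. It is affine if and only if $c$ is linear-fractional, and in that case $g'=\rho^2\tau_1$.*

*Proof.* Analyticity and the bound on $g'$ follow from the properties of $\tau(\kappa)$. Let $t(p)$ solve $\psi(t)-t=p$, so that $g=1+Pt(1/P)$. Implicit differentiation gives $t''=\psi''/(1-\psi')^3$, and hence
$$g''(\kappa)=\frac{\rho^4\,\psi''(\tau(\kappa))}{P^3\,[1-\psi'(\tau(\kappa))]^3}. \tag{6}$$
By analyticity, $g$ is affine exactly when $\psi$ is affine on $(0,\bar\tau)$. As $\psi$ is positive and nonincreasing, this means $c'(\tau)=A/(1-B\tau)^2$ with $A>0$ and $B\ge0$. In that case $t$ is affine with $t(0)=\tau_1$, so $g$ equals $\tau_1P$ plus a constant. $\square$

Write
$$g(\kappa)=g_0+g_1\kappa+R(\kappa),\qquad g_0=g(0)=1+\tau_0,\qquad g_1=g'(0).$$
If $c$ is not linear-fractional, then $R(\kappa)=\omega\kappa^\gamma(1+O(\kappa))$ for some $\omega\ne0$ and some integer $\gamma\ge2$. We call $\gamma$ the *order* of the cost. By (6), $\gamma-2$ is the order to which $\psi''$ vanishes at $\tau_0$. For $c(\tau)=\tau^p$ with $p>1$, the function $\psi''$ never vanishes, so $\gamma=2$.

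## 4 Conditions for aggregation with costly signals

By the envelope theorem, an agent's expected loss, including her information cost, has derivative $\rho^2/g(\kappa)^2$ in $\kappa$. Her excess loss therefore lies between $\kappa_i/C$ and $\kappa_i$. The criterion in DGH's Definition 1 leads to the same measure, because their ratio $V_{ii}(1+\tau(\kappa_i))$ equals $1+\rho^2\kappa_i/g(\kappa_i)$. We accordingly state the results in terms of
$$\kappa_{\rm avg}=\frac1n\sum_i\kappa_i,\qquad\kappa_{\max}=\max_i\kappa_i.$$

### 4.1 Lower bounds

**Theorem 1.** *Consider any equilibrium on any undirected network with $n$ nodes.*

*(a) If $c$ is linear-fractional, then every agent has*
$$\kappa_i\ge\frac1{(1+\tau_0)^2+\rho^2\tau_1}.$$

*(b) If $c$ is not linear-fractional and has order $\gamma$, then*
$$\kappa_{\rm avg}^2\,\kappa_{\max}^{2\gamma-1}\ge\frac1{Cn}. \tag{7}$$
*In particular, $\kappa_{\rm avg}\ge n^{-1/2}/C$ and $\kappa_{\max}\ge n^{-1/(2\gamma+1)}/C$.*

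*Proof.* Fix $i$, and let $(b_j)$ be her optimal coefficients in (5). Each $j\in N_i$ observes $i$, so (1) gives $\kappa_j=\langle e_{j,t},x_{i,t-1}\rangle$. Feasibility can thus be written as
$$1=g_0\sum_jb_j+g_1\Big\langle\sum_jb_je_{j,t},\,x_{i,t-1}\Big\rangle+\sum_jb_jR(\kappa_j).$$
Apply the Cauchy–Schwarz inequality against the three terms of (5), and use (3). This yields
$$\frac1{\kappa_i}\le g_0^2+\frac{g_1^2}{\rho^2\tau_1}+\sum_{j\in N_i}\frac{R(\kappa_j)^2}{v_j}. \tag{8}$$

In case (a), Lemma 1 gives $R=0$ and $g_1=\rho^2\tau_1$, which proves the claim.

In case (b), we have $|R(\kappa)|\le C\kappa^\gamma$ on $[0,\bar\kappa]$. Applying (8) to an agent with $\kappa_i\le\kappa_{\rm avg}$ gives
$$1\le C\kappa_{\rm avg}+Cn\,\kappa_{\rm avg}^2\kappa_{\max}^{2\gamma-1}.$$
One of the two terms is at least $1/2$, and either possibility implies (7). The last assertions follow from $\kappa_{\rm avg}\le\kappa_{\max}\le\bar\kappa$. $\square$

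### 4.2 Aggregation for almost everyone, in every equilibrium

**Theorem 2.** *Suppose $c$ is not linear-fractional. For every large $n$ there is a connected undirected network with $n$ nodes on which, in every equilibrium, all but $C\sqrt n$ agents have $\kappa_i\le C/\sqrt n$. In particular, $\kappa_{\rm avg}=O(n^{-1/2})$.*

*Outline of argument.* The network has a large core and about $\sqrt n$ modules of bounded size. Each module contains *specialists*, who have few links, and *brokers*, who are linked to the core and to various sets of specialists. Specialists are worse informed than the core, so they buy more precision and are useful to brokers.

Take four brokers whose neighborhoods differ only in whether they include each of two specialists. Their social errors lie in a plane, so a combination of their actions cancels all inherited error exactly. Curvature of $g$ prevents this combination from cancelling the state as well. The core thus obtains an independent measurement of the state from almost every module. Appendix A shows that a suitable quadruple exists whichever equilibrium is played.

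### 4.3 Aggregation for everyone

The specialists above have bounded degree and never learn well. The next construction has no such agents.

Let $q\equiv1\pmod 9$ be a prime. Let $H$ be the group of nonzero ninth powers modulo $q$, and list its cosets as $H_1,\dots,H_9$. The network $G_q$ has nodes $(k,x)$, with *type* $k\in\{1,2,3\}$ and $x\in\mathbb Z_q$. Nodes $(k,x)$ and $(l,y)$ are linked when
$$x-y\in H_1\cup\dots\cup H_{k\cdot l}.$$
Since $-1\in H$, the network is undirected. It is connected, because the type-3 nodes form a clique and every node has a type-3 neighbor. It is a deterministic analogue of a stochastic block model with link probabilities $kl/9$.

**Theorem 3.** *Suppose $c$ is not linear-fractional and has order $\gamma$. For every large prime $q\equiv1\pmod9$, the network $G_q$, which has $n=3q$ nodes, has an equilibrium with*
$$\kappa_{\max}\le Cn^{-1/(2\gamma+1)}.$$

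*Outline of argument.* All agents see the three types in the same proportions, but degrees are in the ratio $1:2:3$. Social error variances are then of a common order $\delta$, and roughly in the ratio $1:\frac12:\frac13$.

An observer must cancel two common confounds. One affects all types equally, and the other affects each type in proportion to its variance. With three types, one combination survives, and its loading on the state is of order $\delta^\gamma$. Dividing by this loading turns sampling noise of variance $1/n$ into an error of variance $1/(n\delta^{2\gamma})$. Equilibrium requires this to be of order $\delta$, which gives the exponent.

The delicate point is that optimization could create a third common confound, which would swamp so weak a signal. Appendix B shows that it does not.

### 4.4 The characterization

**Corollary 1.** *Under Assumption 1, the following are equivalent for undirected networks.*

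1. *The cost is not linear-fractional.*
2. *For each $\varepsilon>0$, some agent has $\kappa_i<\varepsilon$ in some equilibrium of some network.*
3. *For each $\varepsilon>0$, there is a network on which every equilibrium has $\kappa_{\rm avg}<\varepsilon$.*
4. *For each $\varepsilon>0$, there is a network with an equilibrium in which $\kappa_{\max}<\varepsilon$.*

*Proof.* Theorems 2 and 3 show that the first statement implies the third and fourth. Each of those implies the second, which implies the first by Theorem 1(a). $\square$

The two constructions attain the two ends of the tradeoff (7). If $\kappa_{\rm avg}=O(n^{-1/2})$, then $\kappa_{\max}$ is bounded away from zero. If $\kappa_{\max}=O(n^{-1/(2\gamma+1)})$, then $\kappa_{\rm avg}$ is of that same, slower order.

## 5 Related literature

**Changing states.** The closest work is DGH (2018). The model, the equilibrium concept, the social signal, and the idea of cancelling a confound by comparing neighbors who weight it differently are all theirs. Their result on signal acquisition concerns the complete network. The published version (DGH, 2023) shows that learning is suboptimal on all networks when exogenous signals lack diversity. Frongillo, Schoenebeck, and Tamuz (2011) earlier studied a random-walk state with exogenous precisions. We are not aware of a previous characterization of the information costs that permit aggregation in this environment, or of the optimal rates.

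**Costly information.** That well-aggregated information undermines its own sources is the theme of Grossman and Stiglitz (1980). Burguet and Vives (2000) study Gaussian social learning with costly precision and a fixed state. There, whether public information grows without bound depends on the marginal cost at zero. Mueller-Frank and Pai (2016) and Ali (2018) study costly information in sequential models. In our setting agents never stop buying information. Better learning instead removes the *dispersion* of their purchases, and so a different property of the cost is decisive.

Costs linear in Gaussian precision follow from the axioms of Pomatto, Strack, and Tamuz (2023). The functional form $B+A/y$ appears in Myatt and Wallace (2012), although their irreducible noise is common across agents.

**Network position.** Bramoullé and Kranton (2007) and Galeotti and Goyal (2010) show that identical agents may specialize in providing a local public good such as information. Here unequal effort has a further function, which is to make observed actions decodable. Vives (1993) obtains slow polynomial learning from noisy aggregates of actions, and Dasaratha and He (2019) quantify confounding by network structure, both with a fixed state. The network $G_q$ is built from generalized Paley graphs, a standard source of quasirandomness (see Chung, Graham, and Wilson, 1989).

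## 6 Discussion

**Equilibrium selection.** Theorems 1 and 2 cover all equilibria. Theorem 3, like Theorem 1 of DGH, establishes the existence of a good equilibrium. We do not claim that it is unique or dynamically stable. Whether an undirected network of identical buyers can make $\kappa_{\max}$ small in every equilibrium remains open.

**Scope.** The lower bounds use both mutual links and one-period memory, and we make no claim about directed networks or longer memory. The constants in the constructions are not optimized. The modules of Theorem 2, which rely on Ramsey's theorem, are very large.

**Specification.** Linear cost is often adopted for convenience. In this model it belongs to the one family under which no undirected network lets even a single agent approach the benchmark. Conclusions about network design drawn from it need not hold for other convex costs.

## A Proof of Theorem 2

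### A.1 The network

By Lemma 1, $g''$ has a finite number $Q$ of zeros in $[0,\bar\kappa]$. Put $J=2Q+2$, and let $L$ be a constant to be chosen in Step 3.

A *module* consists of $L$ specialists and one broker for each set $S$ of at most $J$ of these specialists, including $S=\emptyset$. Take $\lfloor\sqrt n\rfloor$ modules, and let the remaining nodes form the core $U$. Broker $S$ is linked to the members of $S$ and to all of $U$. There are no other links. For large $n$ the core is nonempty and the network is connected.

Fix any equilibrium. Core agents have identical neighborhoods, so they share a social error $e_U$, with associated values $\kappa_U$, $P_U$ and $g_U$. Let $\bar g=g(\bar\kappa)$. Until $L$ is chosen, constants $C$ do not depend on it.

### A.2 The steps

**Step 1: Specialists are worse informed than the core.** A specialist $X$ has at most $L^J$ neighbors. Feasibility therefore forces her coefficients to satisfy $\sum_jb_j^2\ge1/(\bar g^2L^J)$. Specialists $X$ and $X'$ in different modules have disjoint neighborhoods, so the independent terms $\xi_j$ in (4) give
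$$\|e_X-e_{X'}\|^2\ge\frac{2\tau_0}{\bar g^2L^J}.$$
Every neighbor of a specialist is a neighbor of the core. By (1), $\|e_X-e_U\|^2=\kappa_X-\kappa_U$. The triangle inequality now shows that, in all modules but at most one, every specialist satisfies
$$\kappa_X-\kappa_U\ge\frac{\tau_0}{2\bar g^2L^J}. \tag{9}$$
Fix such a module for Steps 2–4.

**Step 2: The brokers' problem.** By (5), brokers weight all core agents equally. Let $z_U$ be the core average of the $z_j$. Broker $\emptyset$ then has social error $e_\emptyset=z_U/g_U$.

For each specialist put $w_X=z_X-g_Xe_\emptyset$. The social error $e_S$ of broker $S$ is the point of least norm in $e_\emptyset+\operatorname{span}\{w_X:X\in S\}$. Let $\Omega$ be the covariance matrix of the $w_X$, and let $p_X=-\langle e_\emptyset,w_X\rangle$. Then
$$\kappa_S=\kappa_\emptyset-p_S^\top\Omega_S^{-1}p_S, \tag{10}$$
where the subscript $S$ on the right denotes restriction to $S$.

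The entries of $\Omega$ are bounded by $C$. The independent terms $\xi_X$ give $\Omega\succeq\tau_0I$. By (1) and (4),
$$\langle z_U,z_X\rangle=1+\rho^2\langle e_U,e_X\rangle=P_U\le\|z_U\|^2,$$
so $p_X\ge P_U(g_X-g_U)/g_U^2$. Combining this with (9) and $g'\ge\rho^2\tau_0$ gives
$$L^{-J}/C\le p_X\le C. \tag{11}$$

For a set $S$ with $|S|\le J-2$ and distinct $X,Y\notin S$, write $SX$ for $S\cup\{X\}$, and similarly $SY$ and $SXY$. Let $f_X$ and $f_Y$ be unit vectors along the components of $w_X$ and $w_Y$ orthogonal to $\operatorname{span}\{w_Z:Z\in S\}$. Orient them so that
$$e_{SX}=e_S-af_X,\qquad e_{SY}=e_S-bf_Y,\qquad a,b\ge0.$$
Then $a^2=\kappa_S-\kappa_{SX}$ and $b^2=\kappa_S-\kappa_{SY}$.

The component of $f_X$ along $\xi_X$ has norm at least $\sqrt{\tau_0}/\|w_X\|$, whereas $f_Y$ is orthogonal to $\xi_X$. Hence $\chi=\langle f_X,f_Y\rangle$ satisfies
$$|\chi|\le1-2\epsilon_0 \tag{12}$$
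for a constant $\epsilon_0>0$ that does not depend on $L$.

**Step 3: Selecting nearly interchangeable specialists.** Call specialists $1,\dots,J$ *$\epsilon$-alike* if:

- their values $p_X$ agree to within a factor $1+\epsilon$;
- their diagonal entries of $\Omega$ agree to within $\epsilon$;
- their off-diagonal entries of $\Omega$ agree to within $\epsilon$.

We claim that there is an $\epsilon>0$, independent of $L$, such that every choice of $S,X,Y$ from $\epsilon$-alike specialists satisfies
$$a,b\ge p_1/C,\qquad\min(a/b,\,b/a)\ge1-\epsilon_0. \tag{13}$$

When $\epsilon=0$, the restriction of $\Omega$ has the form $\alpha I+\beta\mathbf 1\mathbf 1^\top$. The numbers $\alpha+j\beta$, for $0\le j\le J$, are eigenvalues of its principal submatrices and so lie in $[\tau_0,C]$. For $|S|=j$, formula (10) gives
$$\frac{a^2}{p_1^2}=\frac{b^2}{p_1^2}=\frac{\alpha}{(\alpha+j\beta)(\alpha+(j+1)\beta)}\ge\frac1C.$$
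In general, (10) expresses $a^2/p_1^2$ and $b^2/p_1^2$ as continuous functions of the restricted pair $(\Omega,p/p_1)$. For $\epsilon\le1$ this pair lies in a compact set that does not depend on $L$. The claim follows by compactness.

By (11), the numbers $\log p_X$ lie in an interval of length $O(\log L)$. By the pigeonhole principle, at least $L/O(\log L)$ specialists meet the first two requirements. Color each pair of them according to the interval of length $\epsilon$ that contains its entry of $\Omega$. The number of colors does not depend on $L$. For $L$ large enough, Ramsey's theorem therefore gives $J$ specialists who are $\epsilon$-alike.

Fix such an $L$. It depends only on $c$ and $\rho$, and constants may now depend on it. By (11) and (13), $a,b\ge1/C$.

**Step 4: A combination that retains the state.** Let $S_h=\{1,\dots,2h\}$. The $Q+1$ open intervals $(\kappa_{S_{h+1}},\kappa_{S_h})$, for $0\le h\le Q$, are disjoint. One of them therefore contains no zero of $g''$. For that $h$, take $S=S_h$, $X=2h+1$ and $Y=2h+2$.

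Projecting $e_S$ on the span of $f_X$ and $f_Y$ gives
$$e_{SXY}-\mu e_{SX}-\mu'e_{SY}+(\mu+\mu'-1)e_S=0, \tag{14}$$
where
$$\mu=\frac{a-\chi b}{a(1-\chi^2)},\qquad\mu'=\frac{b-\chi a}{b(1-\chi^2)}.$$
By (12) and (13), both $\mu$ and $\mu'$ lie in $[1/C,C]$. The same projection shows that $T:=\kappa_S-\kappa_{SXY}$ equals $\mu a^2+\mu'b^2$, and that
$$T-a^2=\frac{(b-\chi a)^2}{1-\chi^2}\ge\frac1C,\qquad T-b^2=\frac{(a-\chi b)^2}{1-\chi^2}\ge\frac1C.$$

Define the chord slope $\phi(u)=[g(\kappa_S)-g(\kappa_S-u)]/u$. Applying the coefficients of (14) to the values of $g$ gives
$$\begin{aligned}\Delta&:=g_{SXY}-\mu g_{SX}-\mu'g_{SY}+(\mu+\mu'-1)g_S\\&\;=\mu a^2[\phi(a^2)-\phi(T)]+\mu'b^2[\phi(b^2)-\phi(T)].\end{aligned}$$
Since $g$ is strictly convex or strictly concave on $[\kappa_S-T,\kappa_S]$, the two brackets are nonzero and have the same sign.

They are also uniformly bounded away from zero. Indeed, consider the triples $(\kappa_S,u,T)$ such that $u\ge1/C$, $T-u\ge1/C$, $T\le\kappa_S\le\bar\kappa$, and $g''$ has no zero in $(\kappa_S-T,\kappa_S)$. They form a compact set, on which $|\phi(u)-\phi(T)|$ is continuous and positive. Thus $|\Delta|\ge1/C$.

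**Step 5: The core's estimate.** A core agent observes the actions of the four brokers. The combination
$$\frac{z_{SXY}-\mu z_{SX}-\mu'z_{SY}+(\mu+\mu'-1)z_S}{\Delta}$$
is feasible for her by the definition of $\Delta$. Substitute (4). The innovation cancels because the coefficients sum to zero, and the social errors cancel by (14). What remains is a combination of the four brokers' own signal errors, with variance at most $C$.

These combinations are independent across modules. Averaging over the modules that satisfy (9) gives
$$\kappa_U\le\frac{C}{\lfloor\sqrt n\rfloor-1}.$$
At most $C\sqrt n$ agents lie outside the core, and each has $\kappa_i\le\bar\kappa$. $\square$

## B Proof of Theorem 3

### B.1 Notation

Put $h=|H|=(q-1)/9$ and $\delta=h^{-1/(2\gamma+1)}$. An agent of type $k$ has exactly $klh$ neighbors of type $l$. Limits are taken as $q\to\infty$. For matrices, $\|\cdot\|$ is the operator norm.

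The maps $(k,x)\mapsto(k,ux+y)$, with $u\in H$ and $y\in\mathbb Z_q$, are automorphisms of $G_q$. Call a matrix *invariant* if it commutes with all of them. Let $\Pi$ be the projection onto vectors that sum to zero within each type. Since $I-\Pi$ is the average of the translations, invariant matrices commute with $\Pi$.

An invariant covariance matrix for the social errors $e=(e_j)$ is therefore described by two uncorrelated parts. One is the vector $\bar e\in\mathbb R^3$ of type averages. The other is $\Pi e$, whose covariance matrix we call $K$.

For $\kappa\in\mathbb R^3$, let $Z(\kappa)$ be the matrix with columns $\mathbf 1$, $\kappa$ and $(R(\kappa_l))_l$, indexed by $0,1,2$. Then
$$(g(\kappa_l))_l=Z(\kappa)\hat g,\qquad\hat g=(g_0,g_1,1)^\top.$$
We write $\bar e=Z(\kappa)\alpha$ and let $\Sigma$ be the covariance matrix of $\alpha=(\alpha_0,\alpha_1,\alpha_2)$. The coordinate $\alpha_2$ is the third confound mentioned in Section 4.3.

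### B.2 Proof strategy

We apply Brouwer's theorem to the compact convex set $\mathcal X$ of tuples $(\lambda,y,\Sigma,K)$ such that:

- $\lambda\in[\lambda_-,\lambda_+]$, for positive constants chosen below;
- $y=(1,y_2,y_3)$, with $|y_k-1/k|\le1/20$;
- $\Sigma\succeq0$, with $\Sigma_{00}\le\delta^{1/2}$, $\;1\le\Sigma_{11}\le g_0^2+g_1^2/\rho^2+1$, and $\Sigma_{22}\le\delta^{5/4}$;
- $K\succeq0$ is invariant, $K=\Pi K\Pi$, and $\|K\|\le\delta^{3/4}$.

Given a tuple, set $\kappa=\delta\lambda y$ and $Z=Z(\kappa)$, and let $e$ have the covariance described by $\Sigma$ and $K$. For $j$ of type $l$, define $z_j$ by (4) with $v_j=v(\kappa_l)$, and use the value $g(\kappa_l)$ in the feasibility constraint. At this stage $\kappa_l$ need not equal $\|e_j\|^2$.

Let every agent solve (5). This produces new errors $e'=\mathsf Bz$, where the coefficient matrix $\mathsf B$ is invariant because the solutions are unique. Let $\kappa'_k$ be the new error variance of type $k$. Let $\Sigma'$ be the covariance matrix of $\alpha'=Z(\kappa')^{-1}\bar e'$, and let $K'$ be that of $\Pi e'$. Define
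$$F(\lambda,y,\Sigma,K)=\big([\kappa_1'/\delta],\ \kappa'/\kappa'_1,\ \Sigma',\ K'\big),$$
where the brackets denote truncation to $[\lambda_-,\lambda_+]$.

We show that for large $q$ the map $F$ is well defined and sends $\mathcal X$ into itself, and that truncation is inactive at any fixed point. All estimates below are uniform on $\mathcal X$.

### B.3 The steps

**Step 1: Reduction to three coefficients.** Write $Z=\tilde Z\operatorname{diag}(1,\delta,\delta^\gamma)$. The columns of $\tilde Z$ are $\mathbf 1$, $\lambda y$, and $\omega\lambda^\gamma(y_l^\gamma)_l+o(1)$. The $y_l$ are positive and uniformly separated, and $u\mapsto u^\gamma$ is strictly convex. Hence $\tilde Z$ and its inverse are bounded.

Define
$$M=\tilde Z^{-1}\operatorname{diag}\big(v(\kappa_l)/l\big)\,\tilde Z^{-\top}.$$
The last row of $\tilde Z^{-1}$ is $\lambda^{-\gamma}$ times a nonzero continuous function of $y$, plus $o(1)$. So there are constants $c_-,c_+>0$, independent of $\lambda_\pm$, with
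$$c_-\lambda^{-2\gamma}-o(1)\le M_{22}\le c_+\lambda^{-2\gamma}+o(1). \tag{15}$$
Fix $\lambda_\pm$ so that $\lambda_-^{2\gamma+1}<c_-$ and $\lambda_+^{2\gamma+1}>c_+$.

Consider an observer of type $k$ with coefficients $b$. Let $\bar b\in\mathbb R^3$ list their totals by type, and put $\beta=Z^\top\bar b$. Feasibility becomes $\hat g\cdot\beta=1$, and the objective (5) becomes
$$\beta^\top\Gamma\beta+\sum_jv_jb_j^2+\rho^2b^\top Kb,\qquad\Gamma:=\rho^2\Sigma+\operatorname{diag}(1,0,0).$$

Minimize the last two terms with $\bar b$ held fixed. The result is a quadratic form in $\bar b$. Because $\|K\|\le\delta^{3/4}$, it lies between $\sum_lv(\kappa_l)\bar b_l^2/(klh)$ and $1+O(\delta^{3/4})$ times that sum. Since $1/h=\delta^{2\gamma+1}$, its matrix in the coordinates $\beta$ is
$$M_k=\delta D\big(M/k+O(\delta^{3/4})\big)D,\qquad D=\operatorname{diag}(\delta^\gamma,\delta^{\gamma-1},1). \tag{16}$$
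The optimal vector $\beta^k$ satisfies the first-order condition
$$(\Gamma+M_k)\beta^k=\kappa_k'\,\hat g. \tag{17}$$

**Step 2: The new variances.** The bounds on $\Sigma$ give
$$\Gamma=\operatorname{diag}(1,\rho^2\Sigma_{11},0)+o(1).$$
Let $\mathcal T=\{w:\hat g\cdot w=0\}$. A vector $w\in\mathcal T$ has $w_2=-g_0w_0-g_1w_1$, so its length is comparable to that of $(w_0,w_1)$. For $w\in\mathcal T$ we therefore have
$$w^\top\Gamma w\ge|w|^2/C,\qquad\big((\Gamma w)_0,(\Gamma w)_1\big)=(w_0,\ \rho^2\Sigma_{11}w_1)+o(|w|). \tag{18}$$

Let $\beta^*$ minimize $\beta^\top\Gamma\beta$ subject to $\hat g\cdot\beta=1$, and let $m^*$ be the minimum. The vector $(0,0,1)$ is feasible and has value $\Gamma_{22}=o(\delta)$. Hence $m^*=o(\delta)$, and (18) gives $\beta^*=(0,0,1)+o(1)$.

Take $w=\beta^k-\beta^*\in\mathcal T$. We have $w^\top\Gamma\beta^*=0$ and $M_k\succeq0$, so (17) gives
$$w^\top\Gamma w=-w^\top M_k\beta^k\le-w^\top M_k\beta^*=O(\delta)|w|.$$
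Thus $\beta^k=\beta^*+O(\delta)$. Substituting into (16) and into the objective yields
$$M_k\beta^k=\delta D\big(MD\beta^*/k+O(\delta^{3/4})\big), \tag{19}$$
$$\kappa_k'=m^*+\delta\mu/k+O(\delta^{7/4}),\qquad\mu:=\beta^{*\top}DMD\beta^*=M_{22}+o(1). \tag{20}$$

In particular, $\kappa'_k$ is of exact order $\delta$, and $\kappa'_k/\kappa'_1\to1/k$. So the new $y$ is admissible. As in Step 1, $Z(\kappa')$ is invertible, and therefore $F$ is well defined and continuous.

**Step 3: The third confound stays small.** Let $\bar\xi$ be the vector of type averages of $\xi$. By invariance,
$$\bar e'_k=\beta^k\cdot\zeta,\qquad\zeta:=\rho\alpha-(\nu,0,0)^\top+Z^{-1}\bar\xi.$$
The covariance matrix of $\zeta$ is $\Gamma+O(\delta)$.

Let $u\in\mathbb R^3$ be a unit vector orthogonal to $\mathbf 1$ and to $\kappa'$. By (20),
$$\sum_ku_k/k=O(\delta^{3/4}).$$
The vector $w=\sum_ku_k\beta^k$ lies in $\mathcal T$. Multiply (17) by $u_k$ and sum over $k$. The right side vanishes, and (19) gives
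$$\Gamma w=-\sum_ku_kM_k\beta^k=\delta D\cdot O(\delta^{3/4}).$$
The first two coordinates of this vector are $O(\delta^{\gamma+3/4})$. By (18), $|w|=O(\delta^{\gamma+3/4})$, and hence
$$\|u\cdot\bar e'\|=\|w\cdot\zeta\|=O(\delta^{\gamma+3/4}).$$

On the other hand, $u\cdot\bar e'=\alpha'_2\sum_ku_kR(\kappa_k')$. The sum has absolute value of exact order $\delta^\gamma$, because the rescaled version of $Z(\kappa')$ has a bounded inverse and $u$ annihilates its first two columns. Therefore
$$\Sigma'_{22}=O(\delta^{3/2}),$$
which is below $\delta^{5/4}$ for large $q$.

**Step 4: The other common components.** Now take $w=(\beta^1-\beta^2)/(\kappa_1'-\kappa_2')\in\mathcal T$. By (17) and (19), the first two coordinates of $\Gamma w$ equal $(g_0,g_1)+O(\delta^{\gamma-1})$. Since $\gamma\ge2$, (18) shows that $w$ is bounded and that
$$(w_0,w_1)=\Big(g_0,\ \frac{g_1}{\rho^2\Sigma_{11}}\Big)+o(1).$$
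Also,
$$w\cdot\zeta=\frac{\bar e'_1-\bar e'_2}{\kappa'_1-\kappa'_2}=\alpha_1'+O(\delta^{\gamma-1})\,\alpha_2'.$$
It follows that
$$\Sigma'_{11}=g_0^2+\frac{g_1^2}{\rho^2\Sigma_{11}}+o(1).$$
This lies in the required interval, because $g_0>1$ and $\Sigma_{11}\ge1$.

Finally, $\alpha'_0=\bar e'_1-\kappa'_1\alpha'_1-R(\kappa_1')\alpha'_2$, and $\|\bar e_1'\|^2\le\kappa_1'$. Hence $\Sigma'_{00}=O(\delta)$, which is below $\delta^{1/2}$ for large $q$.

**Step 5: Errors within types.** We first recall the standard bound on the eigenvalues of a coset. The circulant matrix with entries $\mathbf 1\{x-y\in H_a\}$ has eigenvalues
$$\Lambda(s)=\sum_{x\in H_a}\exp(2\pi\mathrm i\,sx/q),\qquad s\in\mathbb Z_q.$$
Parseval's identity gives $\sum_s|\Lambda(s)|^2=qh$. For $s\ne0$, the function $\Lambda$ is constant on the $h$ points of $sH$, so $|\Lambda(s)|\le\sqrt q$. The matrix therefore has norm at most $\sqrt q$ on vectors that sum to zero.

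By invariance, each of the nine blocks of $\mathsf B$ is a linear combination of at most nine such matrices. Each coefficient is used on $h$ neighbors, and (5) gives $\sum_jv_jb_j^2\le\kappa_k'=O(\delta)$. Every coefficient is thus $O(\sqrt{\delta/h})$, and so $\|\mathsf B\Pi\|=O(\sqrt\delta)$. Since
$$K'=\mathsf B\Pi\big(\rho^2K+\operatorname{diag}(v_j)\big)\Pi\mathsf B^\top,$$
we obtain $\|K'\|=O(\delta)$, which is below $\delta^{3/4}$ for large $q$. The other requirements on $K'$ hold by construction.

**Step 6: The fixed point.** Steps 2–5 show that $F(\mathcal X)\subseteq\mathcal X$, so $F$ has a fixed point.

By (20), $\kappa_1'/\delta=M_{22}+o(1)$. By (15) and the choice of $\lambda_\pm$, this exceeds $\lambda_-$ when $\lambda=\lambda_-$, and is less than $\lambda_+$ when $\lambda=\lambda_+$. A fixed point therefore has $\lambda$ in the interior of its interval, and truncation is inactive there.

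At the fixed point, $\kappa'=\kappa$, and $e'$ has the same covariance matrix as $e$. In particular, $\kappa_l$ is the actual variance of $e_j$ for $j$ of type $l$. The precisions $\tau(\kappa_l)$ and the weights in (4) are then optimal, and the covariance matrix of action errors reproduces itself. This is an equilibrium, and it satisfies
$$\kappa_{\max}\le\lambda_+\delta\le Cn^{-1/(2\gamma+1)}.\qquad\square$$
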